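\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=28mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\setlist[enumerate,1]{label=(\arabic*)}

\newcommand{\SH}{[\![\mathtt H]\!]}
\newcommand{\WH}{[\mathtt H]}
\newcommand{\ST}{[\![\mathtt T]\!]}
\newcommand{\WT}{[\mathtt T]}
\newcommand{\SHP}{\langle\!\langle\mathtt H\rangle\!\rangle}
\newcommand{\WHP}{\langle\mathtt H\rangle}
\newcommand{\STP}{\langle\!\langle\mathtt T\rangle\!\rangle}
\newcommand{\X}{\mathtt X}
\newcommand{\Y}{\mathtt Y}
\newcommand{\F}{\mathtt F}
\newcommand{\G}{\mathtt G}
\newcommand{\U}{\mathbin{\mathtt U}}
\newcommand{\Si}{\mathbin{\mathtt S}}
\newcommand{\beg}{\mathtt{beg}}
\newcommand{\AT}{\mathtt{AT}}
\newcommand{\ET}{\mathtt{ET}}
\newcommand{\TL}{\mathtt{TL}}
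\newcommand{\Ax}{\mathsf L}
\newcommand{\LC}{\mathsf{LC}}
\newcommand{\EC}{\mathsf{EC}}

\title{Historical/temporal necessities with until and since,\\
and finite axiomatizations of them in branching time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Ju and Zhou axiomatized a branching-time logic of strong/weak historical/temporal necessities whose only tenses are ``next moment'' and ``last moment''. We improve their completeness theorem in three ways.
First, we add until and since, and give a sound and complete system with finitely many schemata and no rules except modus ponens and necessitation. A subsystem of it is complete for the original language.
Second, we show that adding Reynolds' limit closure schema gives a complete system for the contexts in which every timeline is accepted. This axiomatizes an extension of $\mathsf{CTL}^*$ with past by a modality that ranges over all timelines at the same instant. One more schema covers the case in which the expected timelines are also limit closed.
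Third, we prove that validity in the extended language is 2EXPSPACE-complete for each of the three classes of contexts.

\medskip
\noindent\textbf{Keywords:} historical/temporal necessities, until and since, limit closure, finite axiomatization, complexity
\end{abstract}

\section{Introduction}

\subsubsection*{Our work}

Ju and Zhou \cite{JZ} study four necessities in a tree-like flow of time. An agent's ontic rules single out \emph{accepted} timelines and, among these, \emph{expected} ones. The strong necessities range over the former and the weak ones over the latter. A historical necessity considers only timelines through the present moment. A temporal necessity also considers the other timelines, at the present instant.

The main theorem of \cite{JZ} is the soundness and completeness of an axiomatic system for these necessities together with ``next moment'' and ``last moment''. That system has two infinite families of schemata and two special rules with syntactic side conditions.

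We prove a completeness theorem (Theorem~\ref{thm:main}) that is stronger in three respects.
\begin{itemize}
\item The language also has \emph{until} and \emph{since}, nested freely with all four necessities.
\item The systems have finitely many schemata, and only modus ponens and necessitation as rules. We obtain such a system for the original language as well.
\item Besides arbitrary contexts, we treat contexts whose accepted timelines are limit closed, and contexts whose accepted and expected timelines both are.
\end{itemize}
We also show that the three logics with until and since are 2EXPSPACE-complete (Theorem~\ref{thm:complexity}).

\subsubsection*{Unbounded tenses and limit closure}

A formula of \cite{JZ} looks only boundedly many steps ahead, so it cannot express ``the flowers should bloom sooner or later''. Once such sentences are allowed, it matters whether a limit of accepted timelines is accepted. This is automatic for an agent without undefeatable rules, since she accepts every timeline. Her logic contains full $\mathsf{CTL}^*$ with past, axiomatized by Reynolds \cite{Rey05}. It also has the temporal necessities, which link different branches at equal depth. To our knowledge, no axiomatization of this combination has been given before.

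\subsubsection*{Our approach to completeness}

For arbitrary contexts, we adapt known constructions from temporal epistemic logic. The main new step is the passage to limit-closed contexts. Given a formula, we write down finitely many instances of the limit closure schema. In a finitely branching model of these instances, we find two levels such that the part between them can be repeated forever without creating an unwanted timeline. Since whole levels are copied, the temporal necessities keep their truth values.

\subsubsection*{The structure of this paper}

Section~\ref{sec:theory} defines the extended theory, and Section~\ref{sec:related} relates it to earlier work. Sections~\ref{sec:axioms} and~\ref{sec:complexity} state the results, and Section~\ref{sec:conclusion} lists some remaining questions. The proofs are in Appendices~\ref{app:soundness}, \ref{app:completeness} and~\ref{app:complexity}.

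\part{}
\textit{This part sets up the extended theory and places it in the literature.}

\section{A logical theory of historical/temporal necessities with until and since}
\label{sec:theory}

\subsection{Language}

\begin{definition}[The languages $\Phi^+$ and $\Phi$]
With $p$ ranging over a countable set of atoms, $\Phi^+$ is given by
\[
\phi::=\bot\mid p\mid\neg\phi\mid(\phi\land\phi)\mid\X\phi\mid\Y\phi\mid(\phi\U\phi)\mid(\phi\Si\phi)\mid\SH\phi\mid\WH\phi\mid\ST\phi\mid\WT\phi .
\]
Its fragment $\Phi$ without $\U$ and $\Si$ is the language of \cite{JZ}.
\end{definition}

The operators $\SH,\WH$ are the strong and weak historical necessities, and $\ST,\WT$ are the strong and weak temporal necessities. Angle brackets denote their duals. We put
\[
\beg:=\Y\bot,\quad \Y'\phi:=\neg\Y\neg\phi,\quad \F\phi:=\top\U\phi,\quad
\G\phi:=\neg\F\neg\phi,\quad \G^-\phi:=\neg(\top\Si\neg\phi).
\]

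\subsection{Models and contexts}

\begin{definition}[Models]
A \textbf{model} $M$ is a rooted tree of states, together with a valuation $V$ that assigns a set of states to each atom. Every state has a child and lies at a finite distance from the root, called its \textbf{level}. A \textbf{timeline} is an infinite path $\pi=\pi[0],\pi[1],\dots$ from the root. The set of all timelines is $\TL(M)$.
\end{definition}

As in \cite{JZ}, a state may have infinitely many children. A set $B$ of timelines is \textbf{closed} if it contains every timeline each of whose states lies on some member of $B$.

\begin{definition}[Contexts]
A \textbf{context} for $M$ is a pair $C=(\AT,\ET)$ with $\ET\subseteq\AT\subseteq\TL(M)$. Its components are the sets of \textbf{accepted} and \textbf{expected} timelines. It is \textbf{full} if $\AT=\TL(M)$, \textbf{closed} if $\AT$ is closed, and \textbf{doubly closed} if both $\AT$ and $\ET$ are closed.
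\end{definition}

These are the simplified contexts of \cite{JZ}. Using systems of ontic rules instead gives the same valid formulas of $\Phi^+$. Indeed, such a system affects truth only through its starting state and the two sets it determines. Conversely, $(\AT,\ET)$ is determined by the two rules $\AT$ and $\ET$, with $\AT$ undefeatable.

\subsection{Semantics}

\begin{definition}[Semantics for $\Phi^+$]
Formulas are evaluated at \textbf{points} $(\pi,i)$ of $(M,C)$, where $\pi\in\AT$ and $i\in\mathbb N$ is an \textbf{instant}. The Boolean clauses are the usual ones, and:
\begin{center}
\begin{tabular}{lll}
$\pi,i\Vdash p$ & iff & $\pi[i]\in V(p)$\\
$\pi,i\Vdash\X\phi$ & iff & $\pi,i+1\Vdash\phi$\\
$\pi,i\Vdash\Y\phi$ & iff & $i=0$ or $\pi,i-1\Vdash\phi$\\
$\pi,i\Vdash\phi\U\psi$ & iff & for some $j\ge i$: $\pi,j\Vdash\psi$, and $\pi,l\Vdash\phi$ whenever $i\le l<j$\\
$\pi,i\Vdash\phi\Si\psi$ & iff & for some $j\le i$: $\pi,j\Vdash\psi$, and $\pi,l\Vdash\phi$ whenever $j<l\le i$\\
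$\pi,i\Vdash\SH\phi$ & iff & $\pi',i\Vdash\phi$ for all $\pi'\in\AT$ with $\pi'[i]=\pi[i]$\\
$\pi,i\Vdash\WH\phi$ & iff & $\pi',i\Vdash\phi$ for all $\pi'\in\ET$ with $\pi'[i]=\pi[i]$\\
$\pi,i\Vdash\ST\phi$ & iff & $\pi',i\Vdash\phi$ for all $\pi'\in\AT$\\
$\pi,i\Vdash\WT\phi$ & iff & $\pi',i\Vdash\phi$ for all $\pi'\in\ET$
\end{tabular}
\end{center}
A formula is \textbf{valid} in a class of contexts if it is true at every point of every $(M,C)$ with $C$ in the class.
\end{definition}

Call $(M,C)$ \textbf{trim} if every state lies on an accepted timeline. Deleting the other states changes no truth value and turns a closed context into a full one. So closed contexts and full contexts have the same valid formulas.

We call $\phi$ a \textbf{moment formula} if its truth at $(\pi,i)$ always depends only on $\pi[i]$, and an \textbf{instant formula} if it always depends only on $i$. Such formulas are said to hold at states and at instants, respectively.

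\subsection{Analysis of some examples}

\begin{example}
``The flowers should bloom sooner or later'' has the form $\WH\F p$. The formula $\ST\F p$ says that each accepted timeline reaches $p$. The stronger formula $\F\ST p$ says that they all have $p$ at one common instant.
\end{example}

\begin{example}[The three classes have different logics]
Let $M$ be the complete binary tree, with $p$ true exactly at the left children. Let $B$ be the set of timelines with finitely many $p$-states. If $\AT=B$, the root satisfies
\[\SH\G\SHP\X p\land\SH\F\G\neg p .\]
No closed context satisfies this formula, since moving to a $p$-child forever would give an accepted timeline. In the same way,
\[\WHP\top\land\WH\G\WHP\X p\land\WH\F\G\neg p\]
is satisfied in the full context $(\TL(M),B)$, but in no doubly closed context.
\end{example}

\section{Comparison to some related work}
\label{sec:related}

Ju \cite{Ju24} axiomatizes a conditional version of strong necessity. As in \cite{JZ}, the only tenses are $\X$ and $\Y$.

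A same-instant operator was introduced by Di Maio and Zanardo \cite{DZ94}. Together with historical necessity and Prior's tenses, it was axiomatized by von Kutschera \cite{Kut97} using an irreflexivity rule, and in \cite{DZ98} using an infinite set of axioms. These results concern general linear time orders and arbitrary sets of histories. They do not cover until, weak necessities or limit closure.

The operator $\SH$ behaves like the knowledge of a synchronous agent with perfect recall, and $\ST$ like that of an agent who also never learns. The corresponding interaction axioms, and the use of nested sets of types, come from Halpern, van der Meyden and Vardi \cite{HMV04}. Past operators are treated in \cite{FMR05}. Our proof for arbitrary contexts combines these ideas with the quasimodel method of \cite{WZ02}. What it adds is the treatment of expected timelines, for which the language has no name.

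The closest result for full contexts is Reynolds' axiomatization of $\mathsf{CTL}^*$ with past \cite{Rey00,Rey05}, where $\SH$ is the only necessity. The schema $\LC$ below is his \cite{Rey01}, and so is the idea of combining it with the normal form of \cite{LPZ85}. His theorem does not give a model in which the branches agree on what happens at each instant, as $\ST$ requires. We obtain such a model by a different construction, in Appendix~\ref{app:closed}. Lemma~\ref{lem:thinning} there is a definable version of the termination arguments of Geser \cite{Ges90} and of Podelski and Rybalchenko \cite{PR04}.

Our lower bound combines two known devices: timelines that remember a position \cite{HKKWZ03}, and side branches that mark a position \cite{VS85}.

\part{}
\textit{This part presents the axiomatic systems and the two theorems.}

\section{Axiomatization}
\label{sec:axioms}

\begin{definition}[The system $\Ax_0$ for $\Phi$]
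The axioms are the following.
\begin{enumerate}
\item Propositional tautologies, and $\Box(\phi\to\psi)\to(\Box\phi\to\Box\psi)$ for $\Box\in\{\X,\Y,\SH,\WH,\ST\}$.
\item Axioms for $\X$ and $\Y$:

(a) $\X\neg\phi\leftrightarrow\neg\X\phi$;\quad (b) $\Y'\phi\to\Y\phi$;\quad (c) $\phi\to\X\Y'\phi$;\quad (d) $\phi\to\Y\X\phi$.
\item The S5 axioms $\Box\phi\to\phi$ and $\neg\Box\phi\to\Box\neg\Box\phi$, for $\Box\in\{\SH,\ST\}$.
\item Axioms relating the necessities:

(a) $\ST\phi\to\SH\phi$;\quad (b) $\SH\phi\to\WH\phi$;\quad (c) $\WH\phi\to\SH\WH\phi$;\quad (d) $\WT\phi\leftrightarrow\ST\WH\phi$.
\item Axioms relating the necessities to $\X$:

(a) $\Box\X\phi\to\X\Box\phi$, for $\Box\in\{\SH,\WH,\ST\}$;

(b) $\X\ST\phi\to\ST\X\phi$;\quad (c) $\WH\X\WH\phi\to\WH\X\phi$.
\item Axioms for states and the root:

(a) $p\to\SH p$, for atoms $p$;\quad (b) $\beg\to(\SH\phi\to\ST\phi)$.
\end{enumerate}
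The rules are modus ponens and necessitation for $\X,\Y,\SH,\WH,\ST$.
\end{definition}

\begin{definition}[The system $\Ax$ for $\Phi^+$]
$\Ax$ has the schemata and rules of $\Ax_0$, necessitation for $\G$ and $\G^-$, and the following schemata.
\begin{enumerate}[start=7]
\item
\begin{enumerate}[label=(\alph*)]
\item $(\phi\U\psi)\leftrightarrow\big(\psi\lor(\phi\land\X(\phi\U\psi))\big)$
\item $(\phi\Si\psi)\leftrightarrow\big(\psi\lor(\phi\land\Y'(\phi\Si\psi))\big)$
\item $\G\big(\chi\to(\neg\psi\land\X\chi)\big)\to\big(\chi\to\neg(\phi\U\psi)\big)$

\emph{This is induction along a timeline.}
\item $\G^-(\chi\to\Y'\chi)\to\neg\chi$

\emph{This says that the past is finite.}
\item $\WH\G\WH\phi\to\WH\G\phi$

\emph{This says that an expected timeline remains expected forever.}
\end{enumerate}
\end{enumerate}
\end{definition}

\begin{definition}[Closure schemata]
\begin{align*}
(\LC)\quad&\SH\G\big(\SHP\phi\to\SHP\X(\SHP\psi\U\SHP\phi)\big)\to\big(\SHP\phi\to\SHP\G(\SHP\psi\U\SHP\phi)\big)\\
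(\EC)\quad&\WH\phi\to\SH(\G\WHP\top\to\phi)
\end{align*}
\end{definition}

\begin{theorem}[Soundness and completeness]
\label{thm:main}
\leavevmode
\begin{enumerate}
\item A formula of $\Phi$ is derivable in $\Ax_0$ iff it is valid in all contexts.
\item A formula of $\Phi^+$ is derivable in $\Ax$ iff it is valid in all contexts.
\item A formula of $\Phi^+$ is derivable in $\Ax+\LC$ iff it is valid in all closed contexts, equivalently in all full contexts.
\item A formula of $\Phi^+$ is derivable in $\Ax+\LC+\EC$ iff it is valid in all doubly closed contexts.
\end{enumerate}
\end{theorem}

Appendices~\ref{app:soundness} and~\ref{app:completeness} contain the proof.

\paragraph{Remarks}
The only side condition is the restriction of axiom 6a to atoms. Some such restriction is unavoidable, because $\X p\to\SH\X p$ is invalid. The theorem concerns single formulas, as does the theorem of \cite{JZ}. No sound finitary system is strongly complete, because $\{\Y'^{\,n}\top\mid n\in\mathbb N\}$ is finitely satisfiable but not satisfiable.

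\section{Complexity}
\label{sec:complexity}

\begin{theorem}[Complexity]
\label{thm:complexity}
For the class of all contexts, for the class of closed contexts, and for the class of doubly closed contexts, the validity problem of $\Phi^+$ is 2EXPSPACE-complete.
\end{theorem}

Appendix~\ref{app:complexity} contains the proof.

\section{Concluding remarks}
\label{sec:conclusion}

We have extended the theory of \cite{JZ} by until and since, axiomatized it finitely over three classes of contexts, and determined its complexity.

Two questions remain. The first concerns full contexts over finitely branching trees. Their logic is different: by K\"onig's lemma, $\G\STP p\land\ST(\F\neg p\land\G(\neg p\to\X\neg p))$ can be satisfied in a full context only with infinite branching. The second is whether the conditional necessities proposed in \cite{JZ} can be axiomatized in the presence of until.

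\appendix

\section{Soundness}
\label{app:soundness}

The rules preserve truth at all points of a given $(M,C)$. Axioms 1--3, 4a--c, 6a and 7a--c follow directly from the truth conditions. We check the others.
\begin{itemize}
\item \textbf{Axiom 4d.} An expected timeline is accepted, so both sides range over all of $\ET$.
\item \textbf{Axioms 5a and 5b.} A timeline through $\pi[i+1]$ passes through $\pi[i]$. The domain of $\ST$ is the same at all instants.
\item \textbf{Axioms 5c and 7e.} If $\pi'\in\ET$, then $\WH\phi\to\phi$ is true at every point $(\pi',j)$.
\item \textbf{Axiom 6b.} All timelines pass through the root.
\item \textbf{Axiom 7d.} The antecedent together with $\chi$ would make $\Y'\chi$ true at instant $0$.
\item \textbf{$\LC$ in closed contexts.} Suppose both antecedents hold at $x_0=\pi[i]$. Applying the first repeatedly, we get states $x_0,x_1,\dots$ on accepted timelines, each a proper descendant of the previous one. They satisfy $\SHP\phi$, and the states between them satisfy $\SHP\psi$. The timeline through all the $x_j$ is accepted by closure, and it witnesses the conclusion.
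\item \textbf{$\EC$ in doubly closed contexts.} If $\pi',i\Vdash\G\WHP\top$, then every state of $\pi'$ lies on an expected timeline. Hence $\pi'\in\ET$.
\end{itemize}

\section{Completeness}
\label{app:completeness}

The proof has four stages. We first describe labelled trees from which models can be read off. We then build such trees from maximal consistent sets, which settles arbitrary contexts. Next we turn the resulting models into models with full contexts. Finally we close the set of expected timelines.

Fix a formula $\phi_0$, and let $\Sigma$ be the set of subformulas of $\phi_0$ and of $\beg$. The index $k$ ranges over $\{a,e\}$. An $a$-timeline is an accepted timeline, and an $e$-timeline is an expected one.

\subsection{Quasimodels}

In the next two definitions, each condition is imposed only on formulas of $\Sigma$.

\begin{definition}[Types and threads]
A \textbf{type} is a set $t\subseteq\Sigma$ such that $\bot\notin t$, $\neg\alpha\in t$ iff $\alpha\notin t$, and $\alpha\land\beta\in t$ iff $\alpha,\beta\in t$. It is \textbf{initial} if it contains every $\Y\alpha$, and contains $\alpha\Si\beta$ iff it contains $\beta$. We write $t\leadsto t'$ if:
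\begin{itemize}
\item $\X\alpha\in t$ iff $\alpha\in t'$, and $\Y\alpha\in t'$ iff $\alpha\in t$;
\item $\alpha\U\beta\in t$ iff either $\beta\in t$, or both $\alpha\in t$ and $\alpha\U\beta\in t'$;
\item $\alpha\Si\beta\in t'$ iff either $\beta\in t'$, or both $\alpha\in t'$ and $\alpha\Si\beta\in t$.
\end{itemize}
A sequence $t_0\leadsto t_1\leadsto\cdots$ is \textbf{fulfilling} if $\alpha\U\beta\in t_n$ always implies $\beta\in t_l$ for some $l\ge n$. It is a \textbf{thread} if moreover $t_0$ is initial.
\end{definition}

A formula $\alpha\U\beta$ persists along $\leadsto$ until $\beta$ appears. So a $\leadsto$-sequence is fulfilling iff for each $\alpha\U\beta\in\Sigma$ there are infinitely many $n$ with $\alpha\U\beta\notin t_n$ or $\beta\in t_n$.

Call a formula \textbf{basic} if it is an atom or begins with one of the four necessities.

\begin{definition}[Labels]
A \textbf{label} is a pair $m=(m^a,m^e)$ of sets of types, with $m^e\subseteq m^a\neq\emptyset$, such that:
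\begin{itemize}
\item all types in $m^a$ contain the same basic formulas, which are said to \textbf{belong to} $m$;
\item $\SH\alpha$ (respectively $\WH\alpha$) belongs to $m$ iff $\alpha$ is in every type of $m^a$ (respectively $m^e$).
\end{itemize}
A set $I$ of labels is \textbf{coherent} if, for each $m\in I$, the formula $\ST\alpha$ (respectively $\WT\alpha$) belongs to $m$ iff $\alpha$ is in every type of $\bigcup_{o\in I}o^a$ (respectively $\bigcup_{o\in I}o^e$).
\end{definition}

A \textbf{$k$-thread} on a word $m_0m_1\cdots$ of labels is a thread with $t_n\in m_n^k$ for all $n$. The word is \textbf{good} if it has an $a$-thread. In a labelled tree, we apply these terms to timelines through their words.

\begin{definition}[Quasimodels]
A \textbf{quasimodel} is a rooted tree without leaves, with a label $m(x)$ at each state $x$, such that:
\begin{enumerate}[label=(Q\arabic*)]
\item the labels of each level form a coherent set;
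\item if $x$ has level $n$ and $t\in m(x)^k$, then some timeline through $x$ has a $k$-thread with $t_n=t$.
\end{enumerate}
\end{definition}

\begin{lemma}[Truth lemma]
\label{lem:truth}
Given a quasimodel, make $p$ true at $x$ iff $p$ belongs to $m(x)$. Let the $k$-timelines be the timelines that have a $k$-thread. The result is trim, and for every timeline $\pi$ with an $a$-thread $(t_n)$ and every $\psi\in\Sigma$,
\[\pi,n\Vdash\psi\quad\text{iff}\quad\psi\in t_n .\]
\end{lemma}

\begin{proof}
Trimness follows from (Q2). We use induction on $\psi$, for all timelines and threads at once. Atoms, Boolean connectives, $\X$ and $\Y$ are immediate, and $\Si$ follows by induction on $n$.

Suppose $\alpha\U\beta\in t_n$, and take the least $l\ge n$ with $\beta\in t_l$. Then $\alpha\in t_j$ for $n\le j<l$, so $\alpha\U\beta$ is true at $(\pi,n)$. The converse follows by backward induction from a witness.

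By (Q2), the types taken at a state $x$ by $k$-threads are exactly those in $m(x)^k$. So, by the induction hypothesis, $\alpha$ holds at $x$ on all $k$-timelines through $x$ iff $\alpha$ is in every type of $m(x)^k$. The definition of a label now settles $\SH$ and $\WH$, and (Q1) settles $\ST$ and $\WT$.
\end{proof}

In particular, $\phi_0$ is satisfiable if it occurs in a type of some label of a quasimodel.

Conversely, a trim $(M,C)$ has \textbf{induced labels}. The type of a point is the set of formulas of $\Sigma$ true at it, and $m(x)^k$ is the set of types at $x$ of the $k$-timelines through $x$. This gives a quasimodel in which every accepted timeline is good.

We need formulas that describe types and labels. Let $\hat t:=\bigwedge_{\psi\in t}\psi\land\bigwedge_{\psi\in\Sigma\setminus t}\neg\psi$. If each element $x$ of a finite set has a formula $\hat x$, and $A$ is a subset of that set, put
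\[
\nabla_\Box(A):=\bigwedge_{x\in A}\neg\Box\neg\hat x\ \land\ \bigwedge_{x\notin A}\Box\neg\hat x .
\]
For a label $m$, let $\hat m:=\nabla_{\SH}(m^a)\land\nabla_{\WH}(m^e)$. In a trim $(M,C)$, this formula holds exactly at the states with induced label $m$.

\subsection{Completeness for arbitrary contexts}

Let $\Omega$ be the set of maximal consistent sets of $\Ax$ or of $\Ax_0$. For $w\in\Omega$, put $w^+=\{\phi\mid\X\phi\in w\}$. Axioms 1 and 2 give the usual facts:
\begin{itemize}
\item $w^+\in\Omega$;
\item $\Y\phi\in w^+$ iff $\Y'\phi\in w^+$ iff $\phi\in w$;
\item $w\mapsto w^+$ is a bijection from $\Omega$ onto the members of $\Omega$ that do not contain $\beg$.
\end{itemize}

Let $\sim$, $R$ and $\approx$ be the canonical relations of $\SH$, $\WH$ and $\ST$. By axioms 3 and 4, $\sim$ and $\approx$ are equivalence relations and $R\subseteq{\sim}\subseteq{\approx}$. Put $\Omega^a=\Omega$ and $\Omega^e=\{v\mid vRv\}$. By axiom 4c, sets related by $\sim$ contain the same formulas $\WH\phi$. Therefore
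\[wRv\quad\text{iff}\quad w\sim v\text{ and }v\in\Omega^e .\]

\begin{lemma}
\label{lem:canonical}
\leavevmode
\begin{enumerate}
\item If $Q\in\{\sim,R,\approx\}$ and $w^+Qu$, then $u=v^+$ for some $v$ with $wQv$.
\item If $w\approx v$, then $w^+\approx v^+$.
\item If $\chi$ is in every member of $\Omega^k$, then so is $\X\chi$, and, in $\Ax$, so is $\G\chi$.
\item $v\in\Omega^e$ iff $v^+\in\Omega^e$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $\Box$ be the operator of $Q$. If $\Box\phi\in w$, then $\Box\X\Y'\phi\in w$ by axiom 2c. So $\Box\Y'\phi\in w^+$ by axiom 5a, and $\Y'\phi\in u$. The case $\phi=\top$ shows that $u=v^+$ for some $v$. The general case then shows $wQv$.

(2) If $\ST\phi\in w^+$, then $\ST\X\phi\in w$ by axiom 5b, so $\phi\in v^+$.

(3) For $k=a$, this is necessitation. By the displayed equivalence, $\chi$ is in every member of $\Omega^e$ iff $\vdash\WH\chi$. From $\vdash\WH\chi$, necessitation gives $\vdash\WH\X\WH\chi$ and $\vdash\WH\G\WH\chi$. Now apply axioms 5c and 7e.

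(4) For the forward direction, apply (3) to the formulas $\WH\phi\to\phi$. Conversely, if $v^+Rv^+$, then (1) and injectivity give $vRv$.
\end{proof}

The \textbf{description} of $w$ is $d(w)=(t(w),m(w),I(w))$, where
\[
t(w)=w\cap\Sigma,\qquad m(w)^k=\{t(v)\mid w\sim v\in\Omega^k\},\qquad I(w)=\{m(v)\mid w\approx v\}.
\]
The existence lemma of normal modal logic and axioms 4d and 6a show that $m(w)$ is a label and that $I(w)$ is coherent. For $d=(t,m,I)$, the formula $\hat d:=\hat t\land\hat m\land\nabla_{\ST}(I)$ is in $w$ iff $d(w)=d$.

By the facts about $w^+$ and axioms 7a and 7b, $t(w)\leadsto t(w^+)$. Suppose $\beg\in w$. Then $I(w)=\{m(w)\}$ by axiom 6b. By Lemma~\ref{lem:canonical}(1), every $v\approx w$ contains $\beg$, so all types in $m(w)^a$ are initial.

Let $D^k=\{d(w)\mid w\in\Omega^k\}$, a finite set. We say that $(t,m,I)$ is \textbf{over} $I$ and \textbf{contains} the members of $t$. Draw an edge $d(w)\to_k d(w^+)$ for each $w\in\Omega^k$, and an edge $I(w)\to I(w^+)$ for each $w\in\Omega$. By Lemma~\ref{lem:canonical}(4), $\to_k$ is a relation on $D^k$. The definitions give:
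\begin{equation}
\text{if $m\in I(w)$ and $t\in m^k$, then $(t,m,I(w))=d(v)$ for some $v\in\Omega^k$ with $v\approx w$.}\tag{$*$}
\end{equation}

\begin{lemma}
\label{lem:paths}
\leavevmode
\begin{enumerate}
\item Let $I\to I'$. Every member of $D^k$ over $I$ has a $\to_k$-successor over $I'$, and every member of $D^k$ over $I'$ has a $\to_k$-predecessor over $I$.
\item If $(t,m,I)\to_a(t',m',I')$ and $s'\in m'^{\,k}$, then $(s,m,I)\to_k(s',m',I')$ for some $s\in m^k$.
\item In $\Ax$, if $d\in D^k$ contains $\alpha\U\beta$, then a finite $\to_k$-path leads from $d$ to a description containing $\beta$.
\item In $\Ax$, every $d\in D^a$ is reached by a finite $\to_a$-path from a description containing $\beg$.
\end{enumerate}
Paths of length zero are allowed.
\end{lemma}

\begin{proof}
(1) Take $w$ with $I(w)=I$ and $I(w^+)=I'$. By $(*)$, a member of $D^k$ over $I$ is $d(v)$ for some $v\in\Omega^k$ with $v\approx w$. By Lemma~\ref{lem:canonical}(2), $d(v^+)$ is over $I'$. Likewise, a member of $D^k$ over $I'$ is $d(u)$ for some $u\in\Omega^k$ with $u\approx w^+$. By Lemma~\ref{lem:canonical}(1) and (4), $u=v^+$ for some $v\in\Omega^k$ with $v\approx w$.

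(2) Let $w$ witness the given edge, and take $u\in\Omega^k$ with $w^+\sim u$ and $t(u)=s'$. Again $u=v^+$ for some $v\in\Omega^k$ with $w\sim v$. Put $s=t(v)$.

(3) Let $\zeta$ be the disjunction of the formulas $\hat d'$ for all $d'$ that are $\to_k$-reachable from $d$. If no such $d'$ contains $\beta$, then $\zeta\to(\neg\beta\land\X\zeta)$ is in every member of $\Omega^k$. By Lemma~\ref{lem:canonical}(3) and axiom 7c, so is $\zeta\to\neg(\alpha\U\beta)$. This fails at a member with description $d$.

(4) Let $\zeta$ be the disjunction of the formulas $\hat d'$ for all $d'$ from which $d$ is reachable. If no such $d'$ contains $\beg$, then $\vdash\zeta\to\Y'\zeta$. Necessitation and axiom 7d give $\vdash\neg\zeta$, contradicting $d\in D^a$.
\end{proof}

\begin{lemma}[Completeness of $\Ax$]
\label{lem:general}
Every $\Ax$-consistent formula is true at a point of a trim $(M,C)$ all of whose levels are finite.
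\end{lemma}

\begin{proof}
Let $\phi_0\in w\in\Omega$. Take a path to $d(w)$ as in Lemma~\ref{lem:paths}(4), and let $I_0\to\dots\to I_i$ be the sets over which it runs. We extend this sequence to an infinite one, $I_0\to I_1\to\cdots$, with the following property:
\begin{quote}
$(\dagger)$ If $d\in D^k$ is over $I_n$ and contains $\alpha\U\beta$, then a $\to_k$-path over $I_n,I_{n+1},\dots$ leads from $d$ to a description containing $\beta$.
\end{quote}
At stage $n$, first prolong the sequence, if necessary, so that $I_n$ is defined. Then treat the finitely many triples $(k,d,\alpha\U\beta)$ for $I_n$ in turn. By Lemma~\ref{lem:paths}(1), there is a $\to_k$-path from $d$ over the rest of the current sequence. If $\beta$ does not appear on it, its last description contains $\alpha\U\beta$. In that case, take a path from there by Lemma~\ref{lem:paths}(3), and append the sets over which it runs.

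From now on, all paths run over $I_0,I_1,\dots$. Every finite $\to_k$-path extends to an infinite one whose types form a thread. To obtain it, visit the formulas $\alpha\U\beta\in\Sigma$ cyclically. If the current formula is in the last description, prolong the path to $\beta$ by $(\dagger)$. In any case, add one more step by Lemma~\ref{lem:paths}(1).

Let the states be the label sequences $m_0\cdots m_n$ of finite $\to_a$-paths, ordered by extension, and give $m_0\cdots m_n$ the label $m_n$. Since $I_0$ is a singleton, this is a rooted tree. It has finite levels and no leaves. By $(*)$ and Lemma~\ref{lem:paths}(1), the labels of level $n$ are exactly the members of $I_n$. This gives (Q1).

For (Q2), let $m_0\cdots m_n$ be a state and $s\in m_n^k$. Applying Lemma~\ref{lem:paths}(2) backwards, or $(*)$ if $n=0$, we get a $\to_k$-path with the same labels and last type $s$. Extend it as above.

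The label $m(w)$ occurs at level $i$, so Lemma~\ref{lem:truth} gives the required model.
\end{proof}

\begin{lemma}[Completeness of $\Ax_0$]
\label{lem:basic}
Every $\Ax_0$-consistent formula of $\Phi$ is satisfiable.
\end{lemma}

\begin{proof}
Let $\phi_0\in w\in\Omega$, and let $y$ be the nesting depth of $\Y$ in $\phi_0$. Go backwards from $w$ for $y$ steps, stopping earlier if a set containing $\beg$ is reached. Call the resulting set $w_0$, and put $w_{n+1}=w_n^+$ and $I_n=I(w_n)$. Property $(\dagger)$ is vacuous, and the rest of the preceding construction uses only parts (1) and (2) of Lemma~\ref{lem:paths}. If $\beg\in w_0$, it gives a quasimodel, and we are done.

Otherwise $w=w_y$. The construction then gives a forest satisfying (Q1) and (Q2), except that threads need not begin with initial types. Define the valuation and the $k$-timelines as in Lemma~\ref{lem:truth}, using such threads, and put a new root below the forest. The induction of Lemma~\ref{lem:truth} shows that
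\[\pi,n+1\Vdash\psi\quad\text{iff}\quad\psi\in t_n\]
whenever the $\Y$-depth of $\psi$ is at most $n$. Indeed, in the absence of $\Si$, initiality was used only for $\Y\alpha$ at $n=0$, and that case is now excluded. Take $\psi=\phi_0$ and $n=y$.
\end{proof}

\subsection{Completeness for closed contexts}
\label{app:closed}

We use two published results. The first is the negated form of the reactivity normal form.

\begin{theorem}[\cite{LPZ85}; see also \cite{SE20}]
\label{thm:LPZ}
For every formula $\theta$ of linear temporal logic with $\X,\Y,\U,\Si$, there are finitely many pairs $(\xi_j,\eta_j)$ of formulas without $\X$ and $\U$ that have the following property. On every infinite word, $\theta$ is false at position $0$ iff, for some $j$, $\xi_j$ holds at all but finitely many positions and $\eta_j$ holds at infinitely many.
\end{theorem}

\begin{theorem}[Rabin games; \cite{Kla94,Zie98}]
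\label{thm:rabin}
Let Adam and Eve play on a finite graph without dead ends, and let finitely many pairs $(A_j,B_j)$ of sets of vertices be given. Adam wins a play iff, for some $j$, it eventually stays in $A_j$ and visits $B_j$ infinitely often. Then from each vertex, either Eve has a winning strategy, or Adam has a winning strategy that depends only on the current vertex.
\end{theorem}

\subsubsection*{Colors}

Regard labels as the atoms of linear temporal logic. For a Boolean combination $\psi$ of formulas of $\Sigma$, obtain $\psi^\circ$ by replacing each outermost basic subformula by the disjunction of the labels to which it belongs. On any word of labels, the sets
\[\{\psi\in\Sigma\mid\psi^\circ\text{ holds at position }n\},\qquad n\in\mathbb N,\]
form a thread. By the temporal cases of the proof of Lemma~\ref{lem:truth}, every $a$-thread on the word equals this thread. So a word is good iff position $0$ satisfies
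\[\G\bigwedge_m\Big(m\to\bigvee_{t\in m^a}\hat t^{\,\circ}\Big).\]
Apply Theorem~\ref{thm:LPZ} to this formula, and let $\Theta$ be the set of subformulas of the $\xi_j$ and $\eta_j$.

A \textbf{color} is a pair consisting of a label and a subset of $\Theta$. The color of a position in a word consists of its label and the members of $\Theta$ true there. A set $K$ of colors is \textbf{bad} if, for some $j$, all its members contain $\xi_j$ and some member contains $\eta_j$. We have:
\begin{enumerate}[label=(C\arabic*)]
\item The color of position $n+1$ is determined by its label and the color of position $n$.
\item A word is good iff the set of colors occurring infinitely often in it is not bad.
\item Every bad set $K$ has a member $c_K$ such that every $K'$ with $c_K\in K'\subseteq K$ is bad.
\end{enumerate}

Now let $(M,C)$ be trim, with its induced labels. The formulas in $\Theta$ look only backwards, so each state $v$ has a color $c(v)$. Substituting $\hat m$ for each atom $m$ gives, for each color $c$, a moment formula $\hat c$ that holds exactly at the states of color $c$. Put $\hat K:=\bigvee_{c\in K}\hat c$. For a proper descendant $u$ of $v$, let $K(v,u)$ be the set of colors on the path from $v$ to $u$, excluding $v$ and including $u$.

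Let $K$ be a nonempty set of colors and $\alpha$ a moment formula. For an enumeration $c_1,\dots,c_s$ of $K$, put
\[
\theta_{s+1}:=\hat K\U(\hat K\land\alpha),\qquad\theta_j:=\hat K\U(\hat c_j\land\theta_{j+1})\quad(1\le j\le s).
\]
Let $\langle K\rangle\alpha$ be the disjunction of the formulas $\SHP\X\theta_1$ over all enumerations of $K$. By trimness,
\[
\langle K\rangle\alpha\text{ holds at }v\quad\text{iff}\quad\alpha\text{ holds at some proper descendant $u$ of $v$ with }K(v,u)=K .
\]

\subsubsection*{Finitely many instances of $\LC$}

For a bad set $K$ and a moment formula $\alpha$, put
\[
\gamma:=\alpha\land\langle K\rangle\alpha\land\neg\langle K\rangle(\alpha\land\neg\langle K\rangle\alpha),\qquad
\delta:=\hat c_K\land\SHP\big(\hat K\U(\hat K\land\gamma)\big).
\]
Let $\lambda(K,\alpha)$ be the instance of $\LC$ with $\phi=\delta$ and $\psi=\hat K$.

\begin{lemma}
\label{lem:lob}
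If $\lambda(K,\alpha)$ is true everywhere in a trim $(M,C)$, then so is
\[(\alpha\land\langle K\rangle\alpha)\to\langle K\rangle(\alpha\land\neg\langle K\rangle\alpha).\]
\end{lemma}

\begin{proof}
We must show that $\gamma$ holds nowhere. Note that the relation ``$K(v,u)=K$'' is transitive.

Let $v$ satisfy $\gamma$, and take an $\alpha$-state $u$ with $K(v,u)=K$. The last conjunct of $\gamma$ at $v$ shows that $u$ satisfies $\langle K\rangle\alpha$. By transitivity, $u$ also satisfies that last conjunct. So $u$ satisfies $\gamma$. Some state after $v$ on the path to $u$ has color $c_K$, and this state satisfies $\delta$.

Thus every $\gamma$-state reaches a $\delta$-state in at least one step, through colors in $K$. Every $\delta$-state reaches a $\gamma$-state through colors in $K$, by the definition of $\delta$. Hence $\delta\to\SHP\X(\hat K\U\delta)$ holds everywhere.

If $\gamma$ held somewhere, then so would $\delta$. Since $\delta$ and $\hat K$ are moment formulas, $\lambda(K,\alpha)$ would give an accepted timeline satisfying $\G(\hat K\U\delta)$ from some instant on. Its colors would eventually lie in $K$, and $c_K$ would occur infinitely often. By (C2) and (C3), it would not be good. But all accepted timelines are good.
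\end{proof}

\begin{definition}[Obstructions]
An \textbf{obstruction} is a nonempty set $\Gamma$ of triples $(c,K,c')$, where $c,c'$ are colors and $K$ is a nonempty set of colors, such that:
\begin{itemize}
\item if $(c,K,c')$ and $(c',K',c'')$ are in $\Gamma$, then so is $(c,K\cup K',c'')$;
\item every third component is in $\mathrm{dom}\,\Gamma$, the set of first components;
\item $K$ is bad for every \textbf{loop} $(c,K,c)\in\Gamma$.
\end{itemize}
\end{definition}

For an obstruction $\Gamma$ and an instant formula $P$, define the instant formula
\[
\Delta_\Gamma P:=\ST\bigwedge_{c\in\mathrm{dom}\,\Gamma}\Big(\hat c\to\bigvee_{(c,K,c')\in\Gamma}\langle K\rangle(P\land\hat c')\Big).
\]
List the loops of $\Gamma$ as $(c_j,K_j,c_j)$, for $1\le j\le s$, and put
\[
\alpha_0:=P\land\bigvee_{c\in\mathrm{dom}\,\Gamma}\hat c,\qquad
\alpha_j:=\alpha_{j-1}\land\neg\big(\hat c_j\land\langle K_j\rangle(\alpha_{j-1}\land\hat c_j)\big).
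\]
Let $\Lambda(\Gamma,P):=\{\lambda(K_j,\alpha_{j-1}\land\hat c_j)\mid 1\le j\le s\}$.

\begin{lemma}[Thinning]
\label{lem:thinning}
Let $\Lambda(\Gamma,P)$ be true everywhere in a trim $(M,C)$. Suppose that $P$ holds at infinitely many instants, and that every color in $\mathrm{dom}\,\Gamma$ occurs at each of the corresponding levels. Then $P\land\neg\Delta_\Gamma P$ holds at infinitely many instants.
\end{lemma}

\begin{proof}
Suppose instead that $P\to\Delta_\Gamma P$ holds at all instants from $N$ on. Write $v\sqsubset u$ if $u$ is a proper descendant of $v$ and $(c(v),K(v,u),c(u))\in\Gamma$. This relation is transitive. Let $Z_j$ be the set of $\alpha_j$-states of level at least $N$. Then $Z_0$ is nonempty, and each of its members has a $\sqsubset$-successor in $Z_0$.

Let $v\in Z_{j-1}\setminus Z_j$, and put $\alpha=\alpha_{j-1}\land\hat c_j$. Then $v$ satisfies $\alpha\land\langle K_j\rangle\alpha$. By Lemma~\ref{lem:lob}, some $u$ with $K(v,u)=K_j$ satisfies $\alpha\land\neg\langle K_j\rangle\alpha$. So $v\sqsubset u$ and $u\in Z_j$.

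By transitivity, each member of $Z_0$ therefore has a $\sqsubset$-successor in $Z_s$. So $Z_s$ contains an infinite $\sqsubset$-chain, and hence two states $v\sqsubset u$ of the same color. Their triple is a loop, say the $j$-th. Then $v$ satisfies $\hat c_j\land\langle K_j\rangle(\alpha_{j-1}\land\hat c_j)$, contradicting $v\in Z_j$.
\end{proof}

For each set $J$ of colors, list the obstructions with domain included in $J$ as $\Gamma^J_1,\dots,\Gamma^J_{g}$, where $g$ depends on $J$. Put
\[
P^J_0:=\nabla_{\ST}(J),\qquad P^J_l:=P^J_{l-1}\land\neg\Delta_{\Gamma^J_l}P^J_{l-1},\qquad
\Lambda:=\bigcup_{J}\bigcup_{1\le l\le g}\Lambda(\Gamma^J_l,P^J_{l-1}).
\]
The formula $P^J_0$ says that the colors at the present level are exactly those in $J$. The set $\Lambda$ is a finite set of instances of $\LC$, and it depends only on $\phi_0$.

\subsubsection*{Repeating a part of the model}

\begin{lemma}
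\label{lem:repeat}
Let $(M,C)$ be trim, with finite levels. If $\Lambda$ is true everywhere in it and $\phi_0$ is true somewhere, then $\phi_0$ is satisfiable in a full context.
\end{lemma}

\begin{proof}
\textbf{Choice of two levels.} Some $J$ is the set of colors of infinitely many levels. We fix it and drop the superscript $J$. By $g$ applications of Lemma~\ref{lem:thinning}, $P_g$ holds at infinitely many instants. Choose such an instant $n$, later than some instant at which $\phi_0$ is true.

For every state $v$ of level $n$, every $k$ and every $t\in m(v)^k$, choose a $k$-timeline $\rho(v,k,t)$ that passes through $v$ and has type $t$ there. There are only finitely many such triples. So we can choose $n'>n$ satisfying $P_g$ such that, for each triple and each $\alpha\U\beta\in t$, the formula $\beta$ is true on $\rho(v,k,t)$ at some instant in $[n,n')$.

\medskip\noindent\textbf{A game.} The vertices are the states of levels $0,\dots,n'$. At a state of level less than $n'$, Adam moves to a child. At a state of level $n'$, Eve moves to a state of level $n$ with the same color. Such a state exists, because both levels have the color set $J$. Adam wins iff the set of colors seen infinitely often is bad. This is a game of the kind in Theorem~\ref{thm:rabin}.

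We claim that Eve wins from every vertex. Otherwise, Adam wins from some vertex $x$ by a strategy $\sigma$ that depends only on the current vertex. For $v$ of level $n$, let $v^\sigma$ be the state of level $n'$ to which $\sigma$ leads from $v$. Let $B$ be the nonempty set of colors of the states of level $n'$ that occur in plays from $x$ following $\sigma$. If $v$ has level $n$ and $c(v)\in B$, then Eve can reach $v$ against $\sigma$, so $c(v^\sigma)\in B$. Let $\Gamma$ be the closure of
\[
\{(c(v),K(v,v^\sigma),c(v^\sigma))\mid v\text{ has level $n$ and }c(v)\in B\}
\]
under the composition in the definition of obstructions. Its domain is $B\subseteq J$.

A loop $(c,K,c)\in\Gamma$ arises from states $v_1,\dots,v_r$ such that $c(v_i^\sigma)=c(v_{i+1})$, with indices read cyclically. Eve can reach $v_1$ and then choose $v_2,\dots,v_r,v_1,\dots$ forever. The set of colors seen infinitely often in that play is $K$, so $K$ is bad.

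Hence $\Gamma$ is an obstruction, say $\Gamma_l$. Since $P_{l-1}$ holds at $n'$, the states $v^\sigma$ witness $\Delta_{\Gamma_l}P_{l-1}$ at $n$. This contradicts the truth of $P_l$ at $n$, and the claim follows.

\medskip\noindent\textbf{The new tree.} Fix a winning strategy for Eve from each vertex. For $h\in\mathbb N$, an \emph{$h$-play} is a play from the root in which Eve's first $h$ moves are arbitrary. From the vertex of her next turn on, she follows the fixed strategy for that vertex. She wins every infinite $h$-play.

A \emph{round} is a move of Adam, followed by a move of Eve if level $n'$ has been reached. The new tree consists of a root and of all pairs $(h,x)$ where $x$ is an $h$-play with a positive finite number of complete rounds. The children of the root are the pairs with one round. The children of $(h,x)$ are the pairs $(h,x')$ where $x'$ extends $x$ by one round. The \emph{origin} of $(h,x)$ is the last vertex of $x$, and the origin of the new root is the old root. Each state receives the label of its origin.

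\medskip\noindent\textbf{All timelines are good.} A new timeline corresponds to an infinite $h$-play. Eve's moves preserve colors. So, by (C1) and induction, the color of each position in the word of the timeline is the color of its origin in $M$. Since Eve wins the play, the word is good by (C2).

\medskip\noindent\textbf{Condition (Q1).} The origins of the states of a new level $l$ all lie in one level of $M$. They exhaust that level, already among the pairs with a fixed $h\ge l$. This follows by induction on the number of rounds. Adam may choose any child, and a free move of Eve can reach any state of level $n$, since its color also occurs at level $n'$. So each new level has the same set of labels as some level of $M$, and this set is coherent.

\medskip\noindent\textbf{Condition (Q2).} Let $(h,x)$ have origin $v$, and let $t\in m(v)^k$. For the root, take $h=0$ and the play without moves. Eve's moves divide $x$ into segments, each of which is a path in $M$. Choose a $k$-timeline $\rho$ of $M$ that passes through $v$ and has type $t$ there. It contains the last segment, and we give that segment the types of $\rho$.

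Suppose the segment was entered by a move of Eve from $u$ to $v'$. The type at $v'$ lies in $m(v')^k=m(u)^k$. So some $k$-timeline of $M$ has this type at $u$, and we use it for the previous segment. Continue in this way back to the root.

In the forward direction, let Adam follow $\rho$ to level $n'$. Afterwards, let Eve make moves permitted in an $h$-play. Whenever she moves to $v'$ and the current type is $s$, let Adam follow $\rho(v',k,s)$ to level $n'$, and use the types of that timeline.

This gives a timeline through $(h,x)$ and a $\leadsto$-sequence of types along it. The sequence begins with an initial type, takes the value $t$ at $(h,x)$, and stays in the $k$-components of the labels. It is fulfilling by the choice of $n'$. So it is a $k$-thread.

\medskip
The new tree is therefore a quasimodel. It contains all labels of the levels of $M$ below $n'$, so $\phi_0$ occurs in one of its types. Since all its timelines are good, the context given by Lemma~\ref{lem:truth} is full.
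\end{proof}

\begin{lemma}[Completeness of $\Ax+\LC$]
\label{lem:full}
Every $(\Ax+\LC)$-consistent formula is satisfiable in a full context.
\end{lemma}

\begin{proof}
Let $\phi_0$ be consistent. The formula $\ST\G^-\G\bigwedge\Lambda$ is derivable in $\Ax+\LC$, so its conjunction with $\phi_0$ is $\Ax$-consistent. Lemma~\ref{lem:general}, applied to this conjunction, gives a trim $(M,C)$ with finite levels in which $\phi_0$ is true somewhere and $\Lambda$ everywhere. Give it the labels induced by the set $\Sigma$ of $\phi_0$, and apply Lemma~\ref{lem:repeat}.
\end{proof}

\subsection{Completeness for doubly closed contexts}

\begin{lemma}[Completeness of $\Ax+\LC+\EC$]
\label{lem:double}
Every $(\Ax+\LC+\EC)$-consistent formula is satisfiable in a doubly closed context.
\end{lemma}

\begin{proof}
Let $\phi_0$ be consistent, and let $\varepsilon$ be the conjunction of the instances of $\EC$ for the formulas in $\Sigma$. By Lemma~\ref{lem:full}, $\phi_0\land\ST\G^-\G\varepsilon$ is satisfiable in a full context $C=(\AT,\ET)$. Let $\ET'$ consist of the timelines each of whose states lies on a member of $\ET$. Then $C'=(\AT,\ET')$ is doubly closed.

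We show by induction that each formula of $\Sigma$ has the same truth values in $C$ and $C'$. Only $\WH\alpha$ and $\WT\alpha$ need an argument. Their truth in $C'$ implies their truth in $C$, because $\ET\subseteq\ET'$.

Conversely, suppose one of them is true at $(\pi,i)$ in $C$, and let $\pi'\in\ET'$ be in its domain in $C'$. In $C$, the point $(\pi',i)$ satisfies both $\WH\alpha$ and $\G\WHP\top$. By $\varepsilon$, it satisfies $\alpha$. By the induction hypothesis, it satisfies $\alpha$ in $C'$ as well.
\end{proof}

Theorem~\ref{thm:main} follows from Appendix~\ref{app:soundness} and Lemmas~\ref{lem:general}, \ref{lem:basic}, \ref{lem:full} and~\ref{lem:double}.

\section{Complexity bounds}
\label{app:complexity}

Since 2EXPSPACE is closed under complement, we consider satisfiability.

\subsection{Upper bound}

The closed sets of timelines are exactly the sets of timelines that stay within some set of states. So doubly closed contexts reduce to closed ones: take a fresh atom $q$, and replace $\WH\alpha$ by $\SH(\G^-\G q\to\alpha)$ and $\WT\alpha$ by $\ST(\G^-\G q\to\alpha)$ throughout. It remains to treat arbitrary contexts and closed contexts.

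For labels, write $m\rhd m'$ if, for both values of $k$, each $t'\in m'^{\,k}$ has some $t\in m^k$ with $t\leadsto t'$. A \textbf{plan} is a sequence $I_0,I_1,\dots$ of coherent sets of labels such that:
\begin{itemize}
\item $I_0$ consists of one label, all of whose types are initial;
\item every member of $I_{n+1}$ has a $\rhd$-predecessor in $I_n$;
\item $\phi_0$ occurs in a type of a label of some $I_n$.
\end{itemize}

The game of a plan has the positions $(n,m,k,t)$ with $m\in I_n$ and $t\in m^k$. At such a position, Eve chooses $m'\in I_{n+1}$ and $t'\in m'^{\,k}$ with $m\rhd m'$ and $t\leadsto t'$. She loses if she cannot. Adam then either \emph{continues} at $(n+1,m',k,t')$, or \emph{restarts} at any position $(n+1,m',k',s)$. Consider two conditions on infinite plays.
\begin{enumerate}[label=(W\arabic*)]
\item If Adam eventually stops restarting, the types from then on form a fulfilling sequence.
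\item For some tail $m_l,m_{l+1},\dots$ of the sequence of labels, there is a fulfilling $\leadsto$-sequence of types $s_j\in m_j^a$.
\end{enumerate}
Eve must meet (W1) in the case of arbitrary contexts, and both conditions in the case of closed contexts.

\begin{lemma}
\label{lem:plan}
In either case, $\phi_0$ is satisfiable iff there is a plan in whose game Eve wins from every position.
\end{lemma}

\begin{proof}
Given a trim $(M,C)$ satisfying $\phi_0$, let $I_n$ be the set of induced labels of level $n$. The labels of a state and of its child are related by $\rhd$, so this is a plan. Eve keeps track of a state with the current label, and of a $k$-timeline that has the current type at that state. She moves along this timeline, and at each restart she chooses a new one through the current state. This ensures (W1). The states she visits form a tail of a timeline. In a closed context, that timeline is accepted and hence good, which ensures (W2).

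Conversely, take a plan and winning strategies for Eve. Start with a root carrying the label in $I_0$. For each finite chain $m_0\rhd\dots\rhd m_n$ with $m_j\in I_j$, attach a separate finite branch with these labels. Now take each state obtained so far, say with level $n$ and label $m$, and each position $(n,m,k,t)$. Attach to this state the tree of finite plays from that position that follow Eve's strategy and end with a move of hers. Give such a play the label she chose last.

The labels of level $n$ are exactly those in $I_n$, so (Q1) holds. The relation $\rhd$ holds along every edge, so a $\leadsto$-sequence of types in $k$-components can always be extended backwards to the root. To get (Q2), let Adam start or restart with the required $k$ and $t$, and then always continue. Finally, every timeline eventually follows a play won by Eve. So (W2), if required, makes every timeline good. Apply Lemma~\ref{lem:truth}.
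\end{proof}

There are at most $2^{2^{|\Sigma|+1}}$ labels. Encode a sequence of sets of labels as a binary word, with one block of bits for each set. Eve's winning condition is recognized by a nondeterministic B\"uchi automaton with $2^{O(|\Sigma|)}$ states, which guesses the types needed for (W2). A B\"uchi automaton with $s$ states has an equivalent deterministic parity automaton with $2^{O(s\log s)}$ states \cite{Pit07}.

An alternating parity automaton can therefore simulate the game by storing $(m,k,t)$ and a state of this deterministic automaton. It starts the simulation at every position by universal branching. The local conditions on plans and moves are Boolean formulas of doubly exponential size in the bits of two consecutive blocks. The automaton tests them by branching and counting positions. It checks the occurrence of $\phi_0$ by guessing a block.

This automaton is constructed in doubly exponential time. By Lemma~\ref{lem:plan}, its language is nonempty iff $\phi_0$ is satisfiable. Nonemptiness of alternating parity word automata is decidable in polynomial space \cite{Ser06}. This gives the upper bound.

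\subsection{Lower bound}

A tiling instance consists of a finite set of tiles, binary relations $\mathit{Hor}$ and $\mathit{Ver}$ on it, a tile $d_0$, and a number $n\ge1$ in unary. Put $N=2^n$. The question is whether $\{0,\dots,2^N-1\}\times\mathbb N$ can be tiled with $d_0$ at $(0,0)$, with horizontal neighbors in $\mathit{Hor}$, and with vertical neighbors in $\mathit{Ver}$. This problem is 2EXPSPACE-hard by the standard encoding of machine configurations as rows (see \cite{EB97}), applied to a machine that runs forever exactly when it accepts.

We use atoms $p_1,\dots,p_n,g,b,q$, and one atom for each tile. The atoms $p_i$ count instants modulo $N$, dividing time into \emph{blocks}. The values of $g$ in a block spell a column number, least significant bit first. A timeline on which $q$ stays true stores one column number in the values of $b$. Define
\begin{align*}
z&:=\textstyle\bigwedge_i\neg p_i, &
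\mathit{all}(\alpha)&:=\alpha\land\X(\alpha\U z),\\
\mathit{exit}&:=q\land\X\neg q, &
\mathit{next}(\alpha,\beta)&:=\X\big(\neg\alpha\U(\alpha\land\beta)\big),\\
\mathit{carry}&:=z\lor\Y'\big(g\Si(z\land g)\big), &
\mathit{match}&:=z\land\mathit{all}(b\leftrightarrow g),
\end{align*}
\begin{align*}
\mathit{far}&:=\textstyle\bigwedge_i\big(p_i\leftrightarrow\F(\mathit{exit}\land p_i)\big)\land
\mathit{next}\big(z,\ \mathit{exit}\lor\X(\neg z\U(\neg z\land\mathit{exit}))\big),\\
\mathit{jump}(\alpha)&:=\SH\big(\mathit{far}\to\F(\mathit{exit}\land\alpha)\big).
\end{align*}
Let $\phi_0:=\ST\big(z\land q\land d_0\land\mathit{all}(\neg g)\land\G\chi\big)$, where $\chi$ is the conjunction of the following formulas, for all $i$ and all tiles $d$.
\begin{enumerate}
\item $\X p_i\leftrightarrow\neg(p_i\leftrightarrow\bigwedge_{j<i}p_j)$.
\item ``Exactly one tile atom is true'', $d\to\ST d$, and $g\to\ST g$.
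\item $\neg q\to\X\neg q$ and $q\to\SHP\X\neg q$.
\item $(q\land b)\to\mathit{jump}(b)$ and $(q\land\neg b)\to\mathit{jump}(\neg b)$.
\item $(q\land\neg(g\leftrightarrow\mathit{carry}))\to\mathit{jump}(g)$ and $(q\land(g\leftrightarrow\mathit{carry}))\to\mathit{jump}(\neg g)$.
\item $z\to\STP(\G q\land\mathit{match})$.
\item $(z\land d\land\neg\mathit{all}(g))\to\mathit{next}\big(z,\bigvee_{(d,d')\in\mathit{Hor}}d'\big)$.
\item $(\G q\land\mathit{match}\land d)\to\mathit{next}\big(\mathit{match},\bigvee_{(d,d')\in\mathit{Ver}}d'\big)$.
\end{enumerate}
This formula has polynomial size.

Suppose $\phi_0$ is true at a point in any context, and count time from that instant. By (1) and (2), the counter, $g$ and the tile depend only on the instant. By (3), a timeline has at most one exit, so $\mathit{far}$ says that the exit is exactly $N$ steps ahead. Also by (3), every $q$-state is the exit of some accepted timeline. Hence, on a timeline satisfying $\G q$, the formula $\mathit{jump}(\alpha)$ for a literal $\alpha$ implies that $\alpha$ holds $N$ steps later.

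Such timelines exist by (6). So, by (5), the values of $g$ in block $j$ spell $j\bmod2^N$. By (4), $b$ has period $N$ on each such timeline. Place at $(x,y)$ the tile that holds at the start of block $x+2^Ny$. Formula (7) gives the horizontal constraints. The timeline that (6) provides at block $j$ satisfies $\mathit{match}$ next at block $j+2^N$, so (8) gives the vertical constraints.

Conversely, suppose a tiling is given. Attach to a root one infinite line of $q$-states for each bit string of length $N$, and let $b$ repeat that string along the line. Give each of these $q$-states a second child, which begins an infinite line of states without $q$. Count time from level $1$. Interpret the counter, $g$ and the tile atoms according to the instant, as described above. With $\AT=\ET=\TL(M)$, the context is doubly closed, and $\phi_0$ is true at level $1$.

So the same reduction works for all three classes of contexts. This completes the proof of Theorem~\ref{thm:complexity}.

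\end{document}
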